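# When Value Equivalence Is Bisimulation: A Converse for Optimal Transport World Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimal Transport MDPs train a latent world model with a cost that compares real and latent values. This cost is *recognising*: it vanishes on a bisimulation quotient. We prove a converse. Suppose that the choice of action matters in each of the $n$ latent states. Under almost every single latent policy, the real value function then takes at least $n$ distinct values, and exactly $n$ if and only if the encoder is a bisimulation. Zero transport cost therefore forces bisimulation without a reward or transition loss. When actions do not matter everywhere, we determine exactly what the cost overlooks. Using the Ax–Schanuel theorem, we show that the random policy can be replaced by the entropy-regularised optimal policy, for generic hyperparameters. Finally, we bound the local losses by the value cost of randomly perturbed policies, with an optimal factor $\sqrt n$.

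## KEYWORDS

Reinforcement learning, Optimal transport, Bisimulation, Value equivalence

## 1 INTRODUCTION

A latent model for *reinforcement learning* (RL) can be held to two standards. *Bisimulation* requires it to preserve rewards and transitions [8], whereas *value equivalence* only requires it to preserve values [9, 10]. The second is usually regarded as much weaker, since many different dynamics produce the same values.

The *Optimal Transport MDPs* (OT-MDPs) of Röpke et al. [15] use both. Their transport cost is the difference between a real and a latent value, and they show that it vanishes on bisimilar models. Their bisimulation guarantees come from separate reward and transition losses, the latter estimated by an adversarial network. This leaves open what the transport cost enforces by itself.

We show that it can enforce full bisimulation. Our contributions are as follows.

1. If actions matter in every latent state, zero transport cost at *one* generic policy implies that the encoder is a bisimulation (Theorem 4.5). Without that assumption, we characterise value equivalence exactly (Theorem 4.7).
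2. Learned policies are not random. We prove that the entropy-regularised optimal policy is nevertheless generic, under explicit conditions that place no restriction on the rewards (Theorem 5.1).
3. The converse is stable when the cost is averaged over small policy perturbations, and we find its optimal dependence on the number of latent states (Theorem 6.1).

## 2 RELATED WORK

**Values and bisimulation.** Bisimulation preserves values, and equal values do not in general imply bisimulation [3, 8, 13]. Grimm et al. [10] study the class of models that reproduce the value functions of a set of policies. Theorem 4.7 describes this class explicitly for the set of all stationary policies. Guarantees for learned latent models are usually derived from local reward and transition losses [5, 7, 15]. Theorem 6.1 runs in the opposite direction.

**Recovering models from agents.** Existing positive results use many tasks or vector-valued predictions, such as successor features [11], goal-conditioned policies [14] and goal-conditioned action values [12]. The closest work is by Letcher et al. [12], who ask whether many policies can replace many goals. They show that this is impossible in general, by constructing MDPs that the values of all policies do not identify. Corollary 4.8 shows that every such MDP contains a state where the action never matters. Our main results use a single reward and a single policy.

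**Techniques.** We use the view of Bellman equations as hyperplanes that bound the value polytope [4, 17, 18]. Section 5 relies on Ax's theorem [1]. Combining that theorem with a dimension count at a generic parameter is similar in spirit to work on transcendental powers [2].

## 3 BACKGROUND

### 3.1 Markov Decision Processes

Let $\mathcal M=\langle\mathcal S,\mathcal A,\mathbf P,\mathcal R,s_I,\gamma\rangle$ be a finite MDP with $|\mathcal A|\ge2$ and $\gamma\in(0,1)$. An *encoder* is a surjection $\phi:\mathcal S\to\bar{\mathcal S}$, and $n=|\bar{\mathcal S}|$. A *latent policy* $\pi$ assigns a row $\pi(z)\in\Delta(\mathcal A)$ to each $z\in\bar{\mathcal S}$ and acts in $\mathcal M$ as $\pi\circ\phi$. Its real values $V^\pi$ and $Q^\pi$ are rational functions of $\pi$.

A *latent MDP* $\bar{\mathcal M}$ has states $\bar{\mathcal S}$, the same actions and discount, and values $\bar V^\pi,\bar Q^\pi$. Wherever a stationary distribution $\xi_\pi$ of $\mathcal M$ appears, we assume that the induced chain is irreducible.

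### 3.2 Bisimulation and Bellman Forms

The encoder is a *bisimulation* if $\mathcal R(s,a)$ and the pushforward $\phi_\sharp\mathbf P(\cdot\mid s,a)$ depend on $s$ only through $\phi(s)$. The error of a latent MDP at $s$ is

$$\ell(s)=\max_a\Big[|\mathcal R(s,a)-\bar{\mathcal R}(\phi(s),a)|+d_{\rm TV}\big(\phi_\sharp\mathbf P(\cdot\mid s,a),\bar{\mathbf P}(\cdot\mid\phi(s),a)\big)\Big].$$

The *local losses* $L_{\mathcal R}$ and $L_{\mathbf P}$ are the stationary averages of the two terms, so $L_{\mathcal R}+L_{\mathbf P}\le\mathbb E_{\xi_\pi}\ell$.

For a map $\psi:\mathcal S\to Y$, define the affine *Bellman forms*

$$B^\psi_{s,a}(v)=\mathcal R(s,a)+\gamma\langle\psi_\sharp\mathbf P(\cdot\mid s,a),v\rangle-v_{\psi(s)},\qquad v\in\mathbb R^Y,$$

and put $B^\psi_{s,\alpha}=\sum_a\alpha_aB^\psi_{s,a}$ for $\alpha\in\Delta(\mathcal A)$. We write $\bar B_{z,a}$ for the forms of $\bar{\mathcal M}$ under the identity map. Three facts are immediate.

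- **(F1)** $V^\pi=v\circ\psi$ if and only if $B^\psi_{s,\pi(\phi(s))}(v)=0$ for all $s$.
- **(F2)** The linear coefficients of $B^\psi_{s,\alpha}$ sum to $\gamma-1$. Exactly one is negative, namely that of $v_{\psi(s)}$.
- **(F3)** For each $\pi$, the forms $\bar B_{z,\pi(z)}$ have independent linear parts, because $I-\gamma\bar{\mathbf P}_\pi$ is invertible.

### 3.3 The Value Cost

Given a latent critic $\bar V$ and a latent stationary distribution $\bar\xi_\pi$, the value cost of [15] gives the transport problem

$$\mathrm{OT}_{\rm value}=\min_{\vartheta\in\Gamma(\xi_\pi,\bar\xi_\pi)}\ \mathbb E_{(s,z)\sim\vartheta}\,|V^\pi(s)-\bar V(z)|,\tag{1}$$

where $\Gamma$ denotes the set of couplings. Pairing each state with its code and using the model's own values gives instead

$$L_V(\pi)=\mathbb E_{s\sim\xi_\pi}|V^\pi(s)-\bar V^\pi(\phi(s))|.$$

Both vanish for the quotient of $\mathcal M$ by a bisimulation. This is the recognising property.

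## 4 A CONVERSE TO THE RECOGNISING PROPERTY

In this section, we identify two obstacles to a converse and prove that there are no others.

### 4.1 Problem Formulation

The first obstacle is a special policy. Take two states with uniform transitions and reward vectors $(1,0)$ and $(1,\frac12)$. They have equal values under the greedy policy but are not bisimilar.

**Definition 4.1.** A latent policy $\pi^*$ is *generic for* $\phi$ if $V^{\pi^*}(s)=V^{\pi^*}(s')$ implies $V^\pi(s)=V^\pi(s')$ for every latent policy $\pi$.

The second obstacle is a lack of control. If actions have no effect, all policies have the same value function, which says little about the dynamics.

**Definition 4.2.** A latent state $z$ is *decisive* if $Q^\pi(s,\cdot)$ is non-constant for some $s\in\phi^{-1}(z)$ and some latent policy $\pi$. Otherwise it is *indifferent*. We denote the two sets by $D$ and $U$.

**Proposition 4.3.** *Almost every latent policy is generic for all encoders onto $\bar{\mathcal S}$ simultaneously.*

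*Proof.* There are finitely many triples $(\phi,s,s')$. For each, the rational function $V^\pi(s)-V^\pi(s')$ vanishes either identically or on a null set. ∎

The encoder may therefore be chosen after the policy. The next lemma shows that each decisive state contributes a degree of freedom to the values.

**Lemma 4.4.** *There is a dense set $\Pi^\circ$ of latent policies with the following property. For $\pi\in\Pi^\circ$ and $E\subseteq D$, the values of the policies that agree with $\pi$ outside $E$ have an affine hull of dimension at least $|E|$.*

*Proof.* For each $z\in D$, fix $s_z\in\phi^{-1}(z)$ and actions $a_z,b_z$ such that $Q^\pi(s_z,a_z)-Q^\pi(s_z,b_z)$ is not identically zero. Let $\Pi^\circ$ consist of the full-support policies at which none of these rational functions vanishes.

Moving probability from $b_z$ to $a_z$ in row $z$ changes $V^\pi$ with derivative $(I-\gamma\mathbf P_\pi)^{-1}h_z$, where

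$$h_z(s)=\mathbf 1[\phi(s)=z]\,\big(Q^\pi(s,a_z)-Q^\pi(s,b_z)\big).$$

The vectors $h_z$ are non-zero and have disjoint supports, so these derivatives are linearly independent. ∎

### 4.2 Counting Values

**Theorem 4.5.** *Suppose that all $n$ latent states are decisive and that $\pi^*$ is generic for $\phi$. Then $V^{\pi^*}$ takes at least $n$ distinct values. It takes exactly $n$ if and only if $\phi$ is a bisimulation.*

*Proof.* Let $\psi:\mathcal S\to\{1,\dots,m\}$ label the level sets of $V^{\pi^*}$. By genericity, every latent policy satisfies $V^\pi=v^\pi\circ\psi$ for some $v^\pi\in\mathbb R^m$. Lemma 4.4 gives $m\ge n$. If $\phi$ is a bisimulation, values are constant on its fibres, so $m=n$.

Conversely, let $m=n$. Fix $z$ and $\pi\in\Pi^\circ$, and put $\alpha=\pi(z)$. By Lemma 4.4, the affine hull $H$ of $\{v^{\pi'}:\pi'(z)=\alpha\}$ has dimension at least $n-1$. By (F1), $B^\psi_{s,\alpha}$ vanishes on $H$ for every $s\in\phi^{-1}(z)$. These forms are non-constant, so $H$ is a hyperplane and they are proportional. Their linear coefficients have the same non-zero sum, so they are equal.

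This holds for a dense set of rows $\alpha$. By linearity,

$$B^\psi_{s,a}=B^\psi_{s',a}\quad\text{for all }a\text{ whenever }\phi(s)=\phi(s').\tag{2}$$

The position of the negative coefficient in (2) gives $\psi(s)=\psi(s')$. Since $\phi$ and $\psi$ both have $n$ fibres, they define the same partition. Equation (2) now states that rewards and pushforward transitions are constant on the fibres of $\phi$. ∎

**Corollary 4.6.** *Under the same assumptions, some latent MDP and critic on $\bar{\mathcal S}$ achieve $\mathrm{OT}_{\rm value}=0$ at $\pi^*$ if and only if $\phi$ is a bisimulation.*

*Proof.* Since $\xi_{\pi^*}$ has full support, zero cost means that every real value is among the at most $n$ values of the critic. Theorem 4.5 then applies. The other direction is the recognising property. ∎

The coupling in (1) need not follow the encoder, so it suffices to match the two *histograms* of values. Once $\phi$ is a bisimulation, averaging rewards and transitions over its fibres gives $L_{\mathcal R}=L_{\mathbf P}=0$.

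### 4.3 The Problem With Indifferent States

Indifferent states do occur, for instance at termination. Call $(\phi,\bar{\mathcal M})$ *value equivalent* if $V^\pi=\bar V^\pi\circ\phi$ for every latent policy. If the value of one generic policy is constant on fibres, then all values are. By (F1), copying one representative per fibre then gives a value equivalent $\bar{\mathcal M}$.

Here and in Section 6, $D$ and $U$ refer to $\bar{\mathcal M}$ under the identity encoder. Let

$$W=\{v\in\mathbb R^{\bar{\mathcal S}}:\bar B_{u,a}(v)=0\text{ for all }u\in U,\ a\in\mathcal A\}.$$

**Theorem 4.7.** *The following hold for every $\mathcal M$, $\phi$ and $\bar{\mathcal M}$.*

1. *$W$ is the affine hull of the latent value functions, and $\dim W=|D|$.*
2. *$(\phi,\bar{\mathcal M})$ is value equivalent if and only if, for each $s$, there is a scalar $\lambda_s$ with $B^\phi_{s,a}=\lambda_s\bar B_{\phi(s),a}$ on $W$ for all $a$.*
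3. *If it is value equivalent and $\phi_\sharp\mathbf P(u\mid s,a)=\bar{\mathbf P}(u\mid\phi(s),a)$ for all $s$, $a$ and $u\in U$, then $\ell\equiv0$.*

*Proof.* (1) All latent values lie in $W$, and their hull has dimension at least $|D|$ by Lemma 4.4. For any one policy $\pi$, the equations $\bar B_{u,\pi(u)}=0$, $u\in U$, define a space that contains $W$ and has dimension $|D|$ by (F3). The three spaces therefore coincide.

(2) Sufficiency follows from (F1). For necessity, fix $s$, put $z=\phi(s)$, and restrict all forms to $W$. Take $\pi\in\Pi^\circ$ and $\alpha=\pi(z)$. Both $B^\phi_{s,\alpha}$ and $\bar B_{z,\alpha}$ vanish on the affine hull $H$ of $\{\bar V^{\pi'}:\pi'(z)=\alpha\}$.

If $z\in U$, Lemma 4.4 gives $H=W$. By density, $B^\phi_{s,a}=0=\bar B_{z,a}$ for all $a$.

If $z\in D$, then $\dim H\ge|D|-1$. Every $\bar B_{z,\alpha}$ is non-constant on $W$ by (F3). Hence $B^\phi_{s,\alpha}=\lambda(\alpha)\bar B_{z,\alpha}$ for a dense set of rows, and for all rows by continuity. The forms $\bar B_{z,a}$ are not all proportional, since otherwise they would all vanish at every $\bar V^\pi$ and $z$ would be indifferent. Whenever $\bar B_{z,a}$ and $\bar B_{z,b}$ are independent, their equal mixture shows that $\lambda(a)=\lambda(b)$. Given one such pair, the form of any other action is independent of at least one of the two. So $\lambda(a)$ does not depend on $a$.

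(3) Fix $s$ and $a$, and put $z=\phi(s)$. By the proof of (1), the forms $\bar B_{u,a}$ with $u\in U$ span all affine functions that vanish on $W$. By (2),

$$B^\phi_{s,a}-\bar B_{z,a}=\sum_{y\in U\cup\{z\}}m_y\bar B_{y,a}$$

for some row vector $m$. Summing the linear coefficients gives $\sum_ym_y=0$. The coefficient of $v_u$ on the left vanishes for $u\in U$, so $m_u=\gamma\sum_ym_y\bar{\mathbf P}(u\mid y,a)$.

If $z\in U$, this forces $m=0$. Otherwise, in terms of blocks of the transition matrix of $a$,

$$m_U=m_z\,\gamma\bar{\mathbf P}_{zU}(I-\gamma\bar{\mathbf P}_{UU})^{-1}.$$

Every entry of $m$ is thus a non-negative multiple of $m_z$. The entries sum to zero, so $m=0$. ∎

If termination is the only indifferent state, a value equivalent model that also predicts termination is therefore exact. The theorem also tells us when values identify an MDP.

**Corollary 4.8.** *Fix $n\ge2$ states, the actions and the discount.*

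1. *An MDP without indifferent states is determined by the value functions of almost any $n|\mathcal A|$ policies.*
2. *If an MDP with positive transition probabilities has an indifferent state, then an MDP with different transitions has the same values under every policy.*

*Proof.* (1) A competitor has forms $\bar B_{z,a}+\varepsilon_a$ at $z$, where the linear coefficients of each $\varepsilon_a$ sum to zero. This gives $n|\mathcal A|$ unknowns, and each policy imposes the linear equation $\sum_a\pi(a\mid z)\varepsilon_a(\bar V^\pi)=0$. By the proof of Theorem 4.7(2) and a comparison of coefficient sums, these equations together force $\varepsilon=0$. Some $n|\mathcal A|$ of them thus have a non-zero determinant. That determinant is rational in the policies, so it is non-zero almost everywhere.

(2) Take $u\in U$ and $z\ne u$. Replace each $\bar B_{z,a}$ by $\bar B_{z,a}+t(\bar B_{z,a}-\bar B_{u,a})$. For small $t\neq0$ this defines an MDP, whose transitions differ by (F3). Theorem 4.7(2) applies with $\lambda_z=1+t$. ∎

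## 5 MAXIMUM ENTROPY POLICIES ARE GENERIC

An optimised policy may lie in the null set of Proposition 4.3, as the greedy policy of Section 4.1 does. In this section, we show that entropy regularisation avoids this.

Fix a full-support latent reference policy $\mu$ and an inverse temperature $\beta$. The *soft-optimal policy* maximises the return penalised by $\beta^{-1}$ times the KL divergence from $\mu\circ\phi$ at each step [6]. It is given by

$$\pi_\beta(a\mid s)=\mu(a\mid\phi(s))\exp\big(\beta\mathcal R(s,a)+\gamma\langle\mathbf P(\cdot\mid s,a),u\rangle-u_s\big),\tag{3}$$

where $u=u(\beta)\in\mathbb R^{\mathcal S}$ is the unique vector that normalises every row.

Fix an action $a_0$. We call $\mu$ *independent* if the ratios $\mu(a\mid z)/\mu(a_0\mid z)$, taken over $a\ne a_0$ and over the distinct rows of $\mu$, are algebraically independent over $\mathbb Q$. One random row shared by all latent states is almost surely independent. So is a separate random row for each latent state.

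**Theorem 5.1.** *Let $\mu$ be independent, and let $\gamma$ be transcendental over the field generated by the transition probabilities. For all $\beta>0$ outside a discrete set, the following holds for every encoder $\phi$.*

*Suppose that $\pi_\beta$ is a latent policy, and that no two latent states agree in both $\mu$ and $\pi_\beta$. Then $\pi_\beta$ is generic for $\phi$, and $z$ is decisive if and only if $\pi_\beta(z)\ne\mu(z)$.*

The proof is in Appendix A. The difficulty is that $\beta\mapsto\pi_\beta$ is only a curve, determined by the MDP, in a policy space of dimension $n(|\mathcal A|-1)$. We show that the soft values along it satisfy no affine relation beyond those satisfied by the values of all latent policies. Corollary 4.6 then gives the following.

**Corollary 5.2.** *In the setting of Theorem 5.1, suppose that $\pi_\beta(z)\ne\mu(z)$ for all $z$. Then $\mathrm{OT}_{\rm value}=0$ is achievable at $\pi_\beta$ if and only if $\phi$ is a bisimulation.*

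With a shared reference row, we may take $\phi(s)=\pi_\beta(\cdot\mid s)$. Suppose that the soft-optimal policy departs from the reference everywhere, and that states with equal action distributions have equal values. Then states with equal action distributions are bisimilar.

For any MDP, the condition on $\gamma$ excludes only countably many values. If the transition probabilities are rational, the Lindemann–Weierstrass theorem gives explicit choices that work for all rewards: $\gamma=e^{-1/100}$ and $\mu(a)\propto\exp(\sqrt{p_a}/100)$, with distinct primes $p_a$.

Neither arithmetic condition can simply be dropped. Both examples below use the identity encoder and the relation $V^{\pi_\beta}=u'(\beta)$ from Appendix A.

**The reference.** Take two states with uniform transitions, reward vectors $(0,1)$ and $(1,0)$, and a uniform reference. They have different action distributions and equal values for all $\beta>0$, although other policies separate their values.

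**The discount.** Let $\gamma=\frac12$ and $r=\left(\begin{smallmatrix}0&1\\2&5\end{smallmatrix}\right)$, with any shared reference row. Four absorbing states have the rows and columns of $r$ as reward vectors. Action $a$ leads from $s$ to row $a$ and from $s'$ to column $a$, without reward. Outside a discrete set of $\beta$, the six action distributions are distinct. Yet $u_s=u_{s'}=\log\sum_{a,b}\mu(a)\mu(b)e^{\beta r_{ab}}$ for all $\beta$, whereas other policies separate $s$ from $s'$.

## 6 BOUNDING THE LOCAL LOSSES

The preceding results concern exact equality. In this section, we fix the model and measure its value cost near a full-support latent policy $\pi_0$.

Assume that real and latent rewards lie in $[0,1]$ and that $D\ne\emptyset$. Let $\delta\in(0,1]$ satisfy

$$\max_a\bar Q^{\pi_0}(z,a)-\min_a\bar Q^{\pi_0}(z,a)\ge\delta\qquad\text{for all }z\in D.$$

Almost every $\pi_0$ admits such a margin. For $0<\eta<\min_{z,a}\pi_0(a\mid z)$, let $\mathcal N$ be the set of latent policies within $\eta$ of $\pi_0$ in every entry. Put

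$$K=\frac1{1-\gamma},\qquad C=\frac{2000\,|\mathcal A|K^3}{\gamma\eta^2\delta^2},\qquad\kappa=\max_{\pi\in\mathcal N,\,s}\frac{\xi_{\pi_0}(s)}{\xi_\pi(s)}.$$

The error in predicting indifferent states is

$$\ell_U(s)=\max_a\sum_{u\in U}\big|\phi_\sharp\mathbf P(u\mid s,a)-\bar{\mathbf P}(u\mid\phi(s),a)\big|,$$

which is zero when every latent state is decisive.

**Theorem 6.1.** *There is an explicit distribution $\nu$ on $\mathcal N$, depending only on $\bar{\mathcal M},\pi_0,\eta,\delta$, such that for every environment and encoder, the local losses under $\pi_0$ satisfy*

$$L_{\mathcal R}+L_{\mathbf P}\le C\sqrt n\,\Big(\kappa\,\mathbb E_{\pi\sim\nu}L_V(\pi)+\mathbb E_{\xi_{\pi_0}}\ell_U\Big).\tag{4}$$

*No choice of $\nu$ improves the order $\sqrt n$. In the supremum norm, this factor disappears:*

$$\|\ell\|_\infty\le C\Big(\max_{\pi\in\mathcal N}\|V^\pi-\bar V^\pi\circ\phi\|_\infty+\|\ell_U\|_\infty\Big).\tag{5}$$

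The proof is in Appendix B. The ratio $\kappa$ can be controlled through $\eta$. If every trajectory returns to $s_I$ within $T$ steps and $\eta\le\min\pi_0/(2T)$, the probability of each excursion changes by at most a factor of two, so $\kappa\le4$.

Inequality (5) also supports policy search in the model. The standard simulation bound gives $\|V^\pi-\bar V^\pi\circ\phi\|_\infty\le K^2\|\ell\|_\infty$ for every latent policy. Accurate values near $\pi_0$, together with a small $\ell_U$, thus imply accurate values for policies arbitrarily far from $\pi_0$.

## 7 CONCLUSION

When actions matter in every latent state, the value cost of OT-MDPs vanishes at a generic policy only for bisimulations. Soft-optimal policies are generic under explicit conditions, and predicting the indifferent states removes the remaining ambiguity. The single-policy results are qualitative, while the stability bound averages over policies and is shown to be sharp only in $n$. We leave open whether a useful stability bound can be obtained by varying the temperature alone.

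## A PROOF OF THEOREM 5.1

We use the following result.

**Theorem A.1 (Ax [1]).** *Let $f_1,\dots,f_k$, with $k\ge1$, be complex power series in one variable that have zero constant term and are linearly independent over $\mathbb Q$. Then $\mathbb C(f_1,\dots,f_k,e^{f_1},\dots,e^{f_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.*

**Setup.** There are finitely many encoders, so we fix one. For every real $\beta$, the vector $u(\beta)$ is the fixed point of the contraction

$$u_s\mapsto\log\sum_a\mu(a\mid\phi(s))\exp\big(\beta\mathcal R(s,a)+\gamma\langle\mathbf P(\cdot\mid s,a),u\rangle\big).$$

The fixed-point equation has the invertible Jacobian $I-\gamma\mathbf P_{\pi_\beta}$, so $u$ is real analytic on $\mathbb R$. We have $u(0)=0$. Differentiation gives $u'=\mathcal R_{\pi_\beta}+\gamma\mathbf P_{\pi_\beta}u'$, that is, $u'(\beta)=V^{\pi_\beta}$.

Let $\mathcal R_a$ and $\mathbf P_a$ be the reward vector and transition matrix of action $a$. Define

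$$g_{s,a}=\big[\beta(\mathcal R_a-\mathcal R_{a_0})+\gamma(\mathbf P_a-\mathbf P_{a_0})u\big]_s,\qquad y_s=\big[u-\beta\mathcal R_{a_0}-\gamma\mathbf P_{a_0}u\big]_s.$$

These analytic functions vanish at $0$, and we identify them with their Taylor series there. By (3),

$$\pi_\beta(a\mid s)=\mu(a\mid\phi(s))\,e^{g_{s,a}-y_s},\qquad e^{y_s}=\sum_a\mu(a\mid\phi(s))\,e^{g_{s,a}}.\tag{6}$$

Among the functions $g_{s,a}$, $g_{s,a}-g_{s',a}$ and $u_s'-u_{s'}'$, consider those that are not identically zero. Their zeros form the excluded discrete set.

Suppose the hypotheses hold at some $\beta^*$ outside this set. By (6), the *functions* $g_{s,a}$ and $y_s$ then depend only on $z=\phi(s)$, and we index them by $z$. Let $Z$ be the set of $z$ with $\pi_{\beta^*}(z)\ne\mu(z)$, and put $N=|Z|$. Outside $Z$, the functions $g_{z,a}$ and $y_z$ vanish identically.

Write $\mathbf y=(y_z)_{z\in Z}$, and let $J\in\{0,1\}^{\mathcal S\times Z}$ be the indicator matrix of the fibres. Then

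$$u=(I-\gamma\mathbf P_{a_0})^{-1}(\beta\mathcal R_{a_0}+J\mathbf y).\tag{7}$$

Choose a representative $s_z$ of each fibre. Substituting (7) gives

$$g_{z,a}\in G_{z,a}(\gamma)\,\mathbf y+\mathbb R\beta,\qquad G_{z,a}(t)=t\big[(\mathbf P_a-\mathbf P_{a_0})(I-t\mathbf P_{a_0})^{-1}J\big]_{s_z,\cdot}.\tag{8}$$

The entries of $G_{z,a}(t)$ are rational functions over the field $\mathbb F$ generated by the transition probabilities, and $G_{z,a}(0)=0$.

**Claim.** *The functions $\beta$ and $y_z$, $z\in Z$, are linearly independent over $\mathbb R$.*

We may assume $N\ge1$. Let $h_1,\dots,h_d$ be a $\mathbb Z$-basis of the additive group generated by the $g_{z,a}$, so that $d\ge1$, and put $X_i=e^{h_i}$. We compare two dimensions:

- $k$ is the dimension of the $\mathbb Q$-span of the $y_z$ modulo the $\mathbb Q$-span of the $h_i$;
- $w+1$ is the dimension of the $\mathbb R$-span of $\beta$ and the $y_z$.

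The claim states that $w=N$.

**Step 1: the discount gives $w\le k$.** There are $N-k$ independent row vectors $m\in\mathbb Q^Z$, each satisfying a relation $m\mathbf y=\sum_{z,a}c_{z,a}g_{z,a}$ with rational coefficients. By (8), each gives

$$\Big(m-\sum_{z,a}c_{z,a}G_{z,a}(\gamma)\Big)\mathbf y\in\mathbb R\beta.$$

Replace $\gamma$ by a variable $t$ in these $N-k$ row vectors. They are independent at $t=0$, so one of their maximal minors is a non-zero element of $\mathbb F(t)$. That minor does not vanish at $\gamma$, which is transcendental over $\mathbb F$. We obtain $N-k$ independent real relations modulo $\beta$, so $w\le k$.

**Step 2: Ax's theorem gives $w=k$.** Apply Theorem A.1 to the $h_i$ together with $k$ of the $y_z$ that are independent modulo them. By (8), these $d+k$ functions lie in a real vector space of dimension $w+1$. By (6), their exponentials lie in $\mathbb C(X_1,\dots,X_d)$. Hence

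$$d+k+1\le(w+1)+\operatorname{trdeg}_{\mathbb C}\mathbb C(X_1,\dots,X_d)\le(k+1)+d.$$

Equality holds throughout. Thus $w=k$, and the $X_i$ are algebraically independent over $\mathbb C$.

**Step 3: the reference gives $k=N$.** Put $t_{z,a}=\mu(a\mid z)/\mu(a_0\mid z)$. Write $e^{g_{z,a}}=X^{j_{z,a}}$ with $j_{z,a}\in\mathbb Z^d$. By (6),

$$e^{y_z}=\frac{F_z(X)}{F_z(\mathbf 1)},\qquad F_z(X)=1+\sum_{a\ne a_0}t_{z,a}X^{j_{z,a}}.$$

Suppose $k<N$. Clearing denominators in a rational relation and exponentiating gives

$$\prod_{z\in Z}\big(F_z(X)/F_z(\mathbf 1)\big)^{m_z}=X^j\tag{9}$$

for some non-zero $m\in\mathbb Z^Z$ and some $j\in\mathbb Z^d$.

By Step 2 and the independence of $\mu$, we may treat the $X_i$ and the ratios of the distinct rows as indeterminates. Equation (9) is then an identity over the unique factorisation domain $\mathbb Q[t,X^{\pm1}]$, in which $X^j$ is a unit.

As polynomials in $t$, all $F_z(X)$ and $F_z(\mathbf 1)$ have degree one and constant term $1$. They are therefore irreducible, and two of them are associates only if they are equal. The $F_z(X)$ are pairwise distinct, because no two latent states agree in both $\mu$ and $\pi_{\beta^*}$. For $z\in Z$, some $j_{z,a}$ is non-zero, so $F_z(X)$ also differs from every $F_{z'}(\mathbf 1)$. Unique factorisation forces $m=0$, a contradiction. Hence $w=k=N$, which proves the claim.

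**Step 4: from the curve to all policies.** Consider the $N$-dimensional affine space

$$\mathcal W=\{(I-\gamma\mathbf P_{a_0})^{-1}(\mathcal R_{a_0}+Jx):x\in\mathbb R^Z\}.$$

By (7) and the claim, it is the affine hull of $\{u(\beta)/\beta:\beta>0\}$. On this curve,

$$B^{\rm id}_{s,a}(u/\beta)=(g_{s,a}-y_s)/\beta,$$

which depends on $s$ only through $\phi(s)$ and vanishes when $\phi(s)\notin Z$. These are affine conditions, so they hold throughout $\mathcal W$.

Let $\pi$ be any latent policy. The injective affine map $v\mapsto\mathcal R_\pi+\gamma\mathbf P_\pi v-v$ thus sends $\mathcal W$ into $J\mathbb R^Z$. Both spaces have dimension $N$, so the image contains $0$. It follows that $V^\pi\in\mathcal W$.

Now suppose $V^{\pi_{\beta^*}}(s)=V^{\pi_{\beta^*}}(s')$. By the choice of $\beta^*$, we have $u_s'\equiv u_{s'}'$, and so $u_s\equiv u_{s'}$. Hence $v_s=v_{s'}$ on $\mathcal W$, and $V^\pi(s)=V^\pi(s')$ for all latent policies. This proves genericity.

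Finally, latent states outside $Z$ are indifferent, since the Bellman forms of their fibres vanish on $\mathcal W$. For $z\in Z$, some derivative

$$g_{z,a}'(\beta)=Q^{\pi_\beta}(s_z,a)-Q^{\pi_\beta}(s_z,a_0)$$

is not identically zero. Every $\pi_\beta$ is a latent policy by (6), so $z$ is decisive. ∎

## B PROOF OF THEOREM 6.1

We construct policies with prescribed latent values and use those values as test functions for the dynamics.

**Test functions.** Put $v_0=\bar V^{\pi_0}$, $r=\eta\delta/16$ and $\tau=\eta\delta/4$. Extend any $x\in\mathbb R^D$ to $U$ by solving $x_u=\gamma\langle\bar{\mathbf P}_{\pi_0}(\cdot\mid u),x\rangle$. This preserves non-negativity and the supremum norm. By the proof of Theorem 4.7(1), $v_0+x\in W$. Let $\chi$ be the extension of the constant $1$, and draw $x$ uniformly from $\{-r,r\}^D$.

**Policies.** Fix $z$. Write $\alpha=\pi_0(z)$ and $q_a=\bar B_{z,a}(v_0+x)$, and let $e_a$ denote the unit vectors of $\mathbb R^{\mathcal A}$.

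If $z\in U$, then $q=0$, and we set $d=0$. If $z\in D$, let $a^+$ and $a^-$ maximise and minimise $\bar Q^{\pi_0}(z,\cdot)$, and set

$$d=\frac{e_{a^+}-e_{a^-}}{q_{a^+}-q_{a^-}},\qquad\text{so that }\langle d,q\rangle=1.$$

Adding $x$ to $v_0$ changes each $q_a$, and each difference $q_a-q_b$, by at most $2r\le\delta/16$. In both cases, therefore,

$$\|d\|_\infty\le2/\delta,\qquad|\langle\alpha,q\rangle|\le2r,\qquad|q_a|\le2K,\qquad|q_a-q_b|\,\|d\|_\infty\le2.$$

For each action $b$, the vector $w_b=e_b-\alpha-\langle e_b-\alpha,q\rangle d$ satisfies $\langle w_b,q\rangle=0$ and $\|w_b\|_\infty\le3$. Define $|\mathcal A|+2$ policies row by row:

$$\pi_x(z)=\alpha-\langle\alpha,q\rangle d,\qquad\pi_x^b(z)=\pi_x(z)+\tfrac\eta4w_b,\qquad\pi_x^+(z)=\pi_x(z)+\tau_zd.$$

Here $\tau_z$ is a fixed point of the map $t\mapsto\tau\big(1-\gamma\langle\bar{\mathbf P}(\cdot\mid z,\pi_x(z)+td),\chi\rangle\big)$, with $\bar{\mathbf P}$ extended linearly to mixed actions. This map sends $[0,\tau]$ continuously into $[\tau/K,\tau]$, so a fixed point exists and is at least $\tau/K$.

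Each row differs from $\alpha$ by a vector with zero sum and entries of size at most $\eta$, so all these policies lie in $\mathcal N$. By (F1),

$$\bar V^{\pi_x}=\bar V^{\pi_x^b}=v_0+x,\qquad\bar V^{\pi_x^+}=v_0+x+\tau\chi.$$

Let $\nu$ draw $x$ and then choose one of the $|\mathcal A|+2$ policies uniformly. Since $e_b=\pi_x(z)+w_b+q_bd$, we have

$$e_b=\pi_x(z)+\frac4\eta\big(\pi_x^b(z)-\pi_x(z)\big)+\frac{q_b}{\tau_z}\big(\pi_x^+(z)-\pi_x(z)\big).\tag{10}$$

After collecting terms, each of the three rows has a coefficient of size at most $13K^2/(\eta\delta)$.

**Residuals.** Fix $s$ with $\phi(s)=z$. Put

$$p_a=\phi_\sharp\mathbf P(\cdot\mid s,a)-\bar{\mathbf P}(\cdot\mid z,a),\qquad c_a=\mathcal R(s,a)-\bar{\mathcal R}(z,a)+\gamma\langle p_a,v_0\rangle.$$

The Bellman residual $\rho_\pi=(I-\gamma\mathbf P_\pi)(V^\pi-\bar V^\pi\circ\phi)$ satisfies

$$\rho_\pi(s)=\sum_a\pi(a\mid z)\big(c_a+\gamma\langle p_a,\bar V^\pi-v_0\rangle\big).$$

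Since $p_a$ sums to zero, $|\langle p_a,\chi\rangle|=|\langle p_a,\chi-\mathbf 1\rangle|\le\ell_U(s)$.

Pair (10) with the vector $(c_a+\gamma\langle p_a,x\rangle)_a$. Each row yields the residual of its policy, except that $\pi_x^+$ incurs an error of at most $\tau\ell_U(s)$. That error is multiplied by $|q_b|/\tau_z\le2K^2/\tau$. Dropping the coordinates of $x$ in $U$ costs a further $r\ell_U(s)$. Writing $f_b(x)=c_b+\gamma\sum_{y\in D}p_b(y)x_y$, we obtain

$$|f_b(x)|\le\frac{13K^2}{\eta\delta}\Big(|\rho_{\pi_x}(s)|+|\rho_{\pi_x^b}(s)|+|\rho_{\pi_x^+}(s)|\Big)+3K^2\ell_U(s).\tag{11}$$

**Upper bounds.** Let $b$ attain the maximum in $\ell(s)$, and put $\theta=\sum_{y\in D}|p_b(y)|$. Since $0\le v_0\le K$ and $1+\gamma K=K$,

$$\ell(s)\le|c_b|+\tfrac K2\big(\theta+\ell_U(s)\big).\tag{12}$$

Khintchine's inequality [16] states that $\mathbb E|\sum_i\sigma_ia_i|\ge\|a\|_2/\sqrt2$ for independent uniform signs $\sigma_i$. With the symmetry of $x$ and Cauchy–Schwarz, it gives

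$$\mathbb E_x|f_b(x)|\ge\max\big\{|c_b|,\ \gamma r\theta/\sqrt{2n}\big\}.$$

Combining this with (11), (12) and $|\mathcal A|+2\le2|\mathcal A|$ yields

$$\ell(s)\le\frac{2K\sqrt n}{\gamma r}\,\mathbb E_x|f_b(x)|+K\ell_U(s)\le C\sqrt n\Big(\tfrac12\,\mathbb E_{\pi\sim\nu}|\rho_\pi(s)|+\ell_U(s)\Big).$$

Stationarity gives $\mathbb E_{\xi_\pi}|\rho_\pi|\le2L_V(\pi)$. Integrating against $\xi_{\pi_0}\le\kappa\xi_\pi$ proves (4).

For (5), use $\max_x|f_b(x)|=|c_b|+\gamma r\theta$ in place of Khintchine's inequality, together with $\|\rho_\pi\|_\infty\le2\|V^\pi-\bar V^\pi\circ\phi\|_\infty$.

**Sharpness.** Let $n$ be even and $\mathcal A=\{0,1\}$. The latent MDP has states $\{1,\dots,n\}$, uniform transitions and rewards $\bar{\mathcal R}(z,a)=a$. Thus $U=\emptyset$ and $\delta=1$.

Real states are pairs $(z,\sigma)$ with $\sigma\in\{-1,1\}^{n/2}$. The encoder returns $z$, and the reward is $a$. A transition draws $j\in\{1,\dots,n/2\}$ uniformly, moves to $2j$ if $\sigma_j=1$ and to $2j-1$ otherwise, and then redraws $\sigma$ uniformly. The stationary distribution is uniform under every policy, so $\kappa=1$. Moreover, $L_{\mathbf P}=\frac12$.

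For every latent policy,

$$\rho_\pi(z,\sigma)=\frac\gamma n\sum_j\sigma_j\big(\pi(1\mid2j)-\pi(1\mid2j-1)\big).$$

Since $\sigma$ is redrawn, $\mathbf P_\pi\rho_\pi=0$, and hence $V^\pi-\bar V^\pi\circ\phi=\rho_\pi$. Cauchy–Schwarz gives $L_V(\pi)\le1/\sqrt{2n}$ for all $\pi$. With $\pi_0$ uniform and $\eta=\frac14$, the constant $C$ does not depend on $n$, so the factor $\sqrt n$ in (4) is necessary. ∎
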